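\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Capacity-MSE Theorem for\\ MIMO Joint Communication and Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multi-antenna transmitter whose codeword carries a message to a user and, through its echo, lets a sensor estimate a random parameter that is constant over the block. Y{\i}lmaz, Lampel, Joudeh and Caire expressed the optimal rate-MSE trade-off of this Gaussian setting through the expected Cram\'er-Rao bound (ECRB), under regularity conditions taken from the estimation literature. We give a short, self-contained proof of their formula. It uses no Cram\'er-Rao-type inequality, no asymptotic theory of maximum likelihood, and only i.i.d.\ random coding. The converse needs just a prior density and an almost surely differentiable channel map. Achievability also needs some probing scheme whose scaled squared errors are uniformly integrable. We show that this condition is necessary for the formula whenever the ECRB is finite for some input covariance, so no generality is lost. Finally, we check the condition in the examples of the original paper. It holds in two of them. In the third it fails, and so does the formula.
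\end{abstract}

\section{Introduction}
In joint communication and sensing (JCAS), a single waveform delivers data and probes the environment. With several antennas or subcarriers, the two tasks compete for the directions in which power is sent. Y{\i}lmaz, Lampel, Joudeh and Caire \cite{ylj} quantified this competition for Gaussian multiple-input multiple-output (MIMO) channels with a continuous target parameter that is fixed during the block. Their theorem says that the best rate is the usual log-determinant, maximized over input covariances that meet a power constraint and a constraint on the expected Cram\'er-Rao bound (ECRB).

\subsubsection*{Goal and considered setting}
We keep the setting of \cite{ylj}, with a vector parameter, a nonlinear channel map and worst-case criteria over messages, and we look for a simpler proof.

The hard step is to show that the mean square error (MSE), scaled by the block-length $N$, is governed by the ECRB for all codewords at once. In \cite[Lem.~2]{ylj}, this step is referred to the weighted Bayesian Cram\'er-Rao bound \cite{aharon} and to the asymptotics of maximum likelihood \cite{vantrees}. The adaptation of those i.i.d.\ results to codewords is not written out. The code is then obtained from an extended Feinstein lemma and a concentration lemma for sample covariances. We use none of these four ingredients.

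\subsubsection*{Local vs.\ global errors}
The ECRB depends only on derivatives of the channel map, so it cannot detect confusion between distant parameter values. Some hypothesis must exclude this. In \cite{ylj}, the hypotheses are the regularity conditions attached to Lemma~2 there, for which the reader is sent to the literature. We use a single condition, (U): for \emph{some} waveforms and estimators, however inefficient, the scaled squared errors are uniformly integrable. We give an elementary test for (U), and we show that (U) is necessary whenever the formula is not vacuous.

\subsubsection*{Overview and contribution}
The proof has three steps.
\begin{enumerate}
\item For the lower bound on the MSE, we reveal the parameter to the sensor up to a Gaussian perturbation of order $N^{-1/2}$. The remaining problem is close in total variation to a linear Gaussian one, uniformly over codewords.
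\item For the upper bound, we note that every codeword with sample covariance at least $Q$ can simulate one and the same experiment. In that experiment, a least-squares search near the rough estimate given by (U) approaches the ECRB.
\item Since only a one-sided covariance condition is needed, the code is the better half of an i.i.d.\ Gaussian codebook.
\end{enumerate}
The prior need not be smooth or vanish at a boundary.

\subsubsection*{Related work}
The formula is due to \cite{ylj}, which has the only earlier proof we know of. We retain its use of Fano's and Jensen's inequalities in the converse. Seo \cite{seo} had treated finite alphabets and a scalar parameter, also by way of \cite{aharon}, and a quantum counterpart appears in \cite[App.~A]{oskouei}. That the sensing performance depends on a waveform only through its sample covariance is well known; see, e.g., \cite{xiong,peng}.

Our estimation arguments adapt classical ideas. Putting a Gaussian prior on a local parameter, and using continuity of translation in place of regularity, come from the H\'ajek--Le Cam theory \cite[Ch.~8]{vdv}. Refining a $\sqrt N$-consistent estimate is the idea behind Le Cam's one-step estimator \cite[Sec.~5.7]{vdv}. Asymptotic risks in regular models are studied in \cite{ih}, and arbitrary prior densities in the scalar additive Gaussian model in \cite{wu}. Discarding codewords that violate a constraint is the textbook treatment of the power constraint \cite[Sec.~9.1]{cover}. Our contribution is the short, codeword-uniform form of these arguments, together with the exact condition for the formula.

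\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $L^1$ norm of densities, and $\preceq$ for the semidefinite order. Complex matrices are also viewed as real vectors with the same norm. The expectation of $a$ restricted to an event $\mathcal E$ is $\E[a;\mathcal E]$. Logarithms are to base 2.

\section{Problem Setting}
\label{sec:model}
\subsection{Signal model}
A waveform $X\in\C^{M\times N}$ has sample covariance $\hat Q(X)=XX^\herm/N$. For a power budget $P>0$, it is \emph{admissible} if $\hat Q(X)$ lies in the compact convex set
\[
\mathcal Q=\{Q\succeq0:\ \tr Q\le P\}.
\]
The user and the sensor observe, respectively,
\[
Y=HX+\Omega,\qquad Z=G(\theta)X+V.
\]
The matrix $H\in\C^{L\times M}$ is fixed and known. The noises $\Omega$ and $V$ have i.i.d.\ circularly symmetric Gaussian entries with variances $\sigma_\omega^2$ and $\sigma_\upsilon^2$, and $\theta,\Omega,V$ are independent. We call $Z$ the \emph{echo} of $X$.

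Throughout, $\theta$ has a density $f$ on $\R^K$, and $G:\R^K\to\C^{T\times M}$ is measurable and almost surely differentiable at $\theta$. We write $G'(\theta)[h]=\sum_i h_i\,\partial G(\theta)/\partial\theta_i$.

\subsection{Encoding, decoding, and estimation}
A scheme consists of admissible codewords $X(1),\dots,X(M_N)$, a decoder that sees $Y$, and an estimator $\hat\theta$ that sees $Z$ and the codeword. Let $\varepsilon_N$ be the largest decoding error probability over messages. Let $\xi_N$ be the largest value over messages of $\E\|\hat\theta-\theta\|^2$, where the expectation is over $\theta$ and $V$.

\subsection{Asymptotic rate-MSE trade-off}
\begin{defn}[\cite{ylj}]
\label{def:ach}
A pair $(R,\Delta)\in[0,\infty)^2$ is achievable if, for each $\epsilon>0$ and all large $N$, some scheme has
\[
\varepsilon_N\le\epsilon,\qquad \tfrac1N\log M_N\ge R-\epsilon,\qquad N\xi_N\le\Delta+\epsilon.
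\]
The capacity-MSE function $C(\Delta)$ is the largest such $R$.
\end{defn}
A maximum over an empty set is taken to be $-\infty$.

\section{Main Result}
\subsection{Preliminaries}
The Fisher information $J(\theta|Q)$ is the real symmetric matrix with quadratic form
\begin{equation}
\label{eq:J}
h^\trans J(\theta|Q)h=\frac{2}{\sigma_\upsilon^2}\,\big\|G'(\theta)[h]\,Q^{1/2}\big\|^2,\qquad h\in\R^K.
\end{equation}
It is linear and non-decreasing in $Q$. For $\eta>0$, put
\begin{gather*}
\Phi(Q)=\log\det\big(I+\sigma_\omega^{-2}HQH^\herm\big),\\
d(Q)=\E\tr J(\theta|Q)^{-1},\qquad d_\eta(Q)=\E\tr\big(J(\theta|Q)+\eta I\big)^{-1},
\end{gather*}
with $\tr J^{-1}=\infty$ for singular $J$. The function $d$ is the ECRB. It is non-increasing, and $d(cQ)=d(Q)/c$ for $c>0$. The function $d_\eta$ is convex because the trace of the inverse is convex, and it is continuous by bounded convergence. By monotone convergence, $d_\eta\uparrow d$ as $\eta\downarrow0$. In particular, the sets $\{d\le\Delta\}$ are closed, so we may define
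\begin{equation}
\label{eq:formula}
C^\star(\Delta)=\max\{\Phi(Q):\ Q\in\mathcal Q,\ d(Q)\le\Delta\}.
\end{equation}

\begin{defn}
Condition (U) holds if there are admissible waveforms $S_N\in\C^{M\times N}$, and estimators from their echoes, whose losses $\ell_N=N\|\hat\theta_N-\theta\|^2$ satisfy
\begin{equation}
\label{eq:U}
\lim_{b\to\infty}\limsup_{N\to\infty}\E[\ell_N;\ \ell_N>b]=0.
\end{equation}
\end{defn}
This is uniform integrability, apart from finitely many terms. It follows from a quantitative form of the invertibility of $G$ assumed in \cite{ylj}.

\begin{lemma}
\label{lem:test}
Suppose that, on a set $\Theta$ of prior probability one,
\begin{equation}
\label{eq:kappa}
\|t-\theta\|\le\kappa(\theta)\,\|G(t)-G(\theta)\|\quad\text{for all }t,\theta\in\Theta,
\end{equation}
where $\E\,\kappa(\theta)^2<\infty$. Then (U) holds. A constant $\kappa$ exists if $\Theta$ is compact, $G$ is continuously differentiable near $\Theta$ and injective on $\Theta$, and $G'(\theta)$ is injective for each $\theta\in\Theta$.
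\end{lemma}
The short proof is in the Appendix.

\subsection{Result and insights}
\begin{theorem}
\label{thm:main}
Let $\theta$ have a density, and let $G$ be measurable and almost surely differentiable at $\theta$.
\begin{enumerate}
\item[(a)] $C(\Delta)\le C^\star(\Delta)$ for every $\Delta$.
\item[(b)] If (U) holds, then $C(\Delta)=C^\star(\Delta)$ for every $\Delta$.
\item[(c)] If $C=C^\star$ and $d(Q)<\infty$ for some $Q\in\mathcal Q$, then (U) holds.
\end{enumerate}
The same statements hold if $\varepsilon_N$ and $\xi_N$ are defined as averages over messages.
\end{theorem}

\subsubsection{Strength of the statement}
The identity $C=C^\star$ is \cite[Thm.~1]{ylj}. If $d$ is infinite on all of $\mathcal Q$, it follows from (a) alone. Otherwise, (c) shows that any regularity conditions under which it is true imply (U). Thus (a) and (b) cover every model of \cite{ylj} in which the identity holds. Part (c) serves only to certify this, and is not used in proving (a) or (b).

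\subsubsection{Role of the condition}
Condition (U) involves neither the Fisher information nor a codebook, and it puts no requirement on the constant in the MSE. It only prevents rare, large errors from contributing at order $1/N$. Section~\ref{sec:doa} shows that it does not follow from smoothness and almost sure invertibility of $G$.

\section{Proof of Theorem \ref{thm:main}}
Multiplying $Z$ and $G$ by $\sqrt2/\sigma_\upsilon$ changes neither $J$ nor the attainable risks. We therefore take $\sigma_\upsilon^2=2$ in this section, so that $V$ is a standard Gaussian real vector.

\subsection{Bayesian estimation and the ECRB}
We state the lower bound for a truncated loss, because the proof gives this form and part (c) uses it.

\begin{lemma}
\label{lem:lower}
For all $\eta,\epsilon>0$ there are $b$ and $N_0$ such that, for every $N\ge N_0$, every admissible $X\in\C^{M\times N}$ and every estimator,
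\[
\E\min\{N\|\hat\theta-\theta\|^2,\ b\}\ge d_\eta(\hat Q(X))-\epsilon.
\]
\end{lemma}
\begin{proof}
Draw $h\sim\mathcal N(0,\eta^{-1}I)$ independently of $(\theta,V)$, and set
\[
t=\theta-h/\sqrt N,\qquad Z'=Z-G(t)X,\qquad \hat h=\sqrt N(\hat\theta-t).
\]
Then $\hat h$ is a function of $(t,Z')$, and $\|\hat h-h\|^2=N\|\hat\theta-\theta\|^2$. We compare two laws of $(h,t,Z')$. In both, $h$ has the law above and $V$ is independent of $(h,t)$:
\begin{align*}
\Prb:&\quad t\mid h\sim f(\cdot+h/\sqrt N), & Z'&=[G(t+h/\sqrt N)-G(t)]X+V,\\
\Prb_0:&\quad t\mid h\sim f, & Z'&=G'(t)[h]\,X/\sqrt N+V.
\end{align*}
The first is the true law. Under the second, given $t$, the model is linear and Gaussian, and by \eqref{eq:J} the posterior covariance of $h$ is $(J(t|\hat Q(X))+\eta I)^{-1}$. Hence every estimate of $h$ from $(t,Z')$ has MSE at least $d_\eta(\hat Q(X))$ under $\Prb_0$.

Two unit-covariance Gaussian densities with means $\mu,\mu'$ are within $\min\{2,\|\mu-\mu'\|\}$ in $L^1$. Change first the law of $t$ and then the mean of $Z'$. Since $\|X\|^2\le NP$, we get $\|\Prb-\Prb_0\|_1\le\rho_N$, where
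\begin{align*}
\rho_N={}&\E\,\big\|f(\cdot+h/\sqrt N)-f\big\|_1\\
&+\E_0\min\Big\{2,\ \sqrt P\,\big\|\sqrt N[G(t+h/\sqrt N)-G(t)]-G'(t)[h]\big\|\Big\}.
\end{align*}
This quantity does not depend on $X$. It tends to zero by bounded convergence, because translation is continuous in $L^1$ and $G$ is differentiable at $t$ almost surely under $\Prb_0$.

Let $\bar h$ be the projection of $\hat h$ onto the ball of radius $r$ about the origin. Considering the cases $\|h\|\le r$ and $\|h\|>r$ gives
\[
\|\bar h-h\|^2\le\min\{\|\hat h-h\|^2,4r^2\}+4\|h\|^2\,\mathbf 1\{\|h\|>r\}.
\]
Take expectations under $\Prb_0$, and replace $\Prb_0$ by $\Prb$ in the bounded term:
\[
d_\eta(\hat Q(X))\le\E\min\{N\|\hat\theta-\theta\|^2,4r^2\}+4r^2\rho_N+4\,\E\big[\|h\|^2;\ \|h\|>r\big].
\]
Choose $r$ so that the last term is at most $\epsilon/2$, put $b=4r^2$, and take $N$ large.
\end{proof}

\begin{lemma}
\label{lem:upper}
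Assume (U). Let $Q\succ0$ with $d(Q)<\infty$, and let $\epsilon>0$. For all large $N$, every $X\in\C^{M\times N}$ with $\hat Q(X)\succeq Q$ admits an estimator with $N\E\|\hat\theta-\theta\|^2\le d(Q)+\epsilon$.
\end{lemma}
\begin{proof}
We may use auxiliary randomness, since averaging an estimator over it does not increase the MSE.

\emph{One experiment for all codewords.} If $XX^\herm$ is invertible and $SS^\herm\preceq XX^\herm$, then the echo $Z$ of $X$ can simulate the echo of $S$. Indeed, $B=X^\herm(XX^\herm)^{-1}S$ satisfies $XB=S$ and $B^\herm B\preceq I$. With fresh noise $V'$, the matrix $ZB+V'(I-B^\herm B)^{1/2}$ is then $G(\theta)S$ plus standard noise.

Taking $S=\sqrt N Q^{1/2}$, we may assume that the sensor observes
\[
Z_N=\sqrt N g(\theta)+W,\qquad g(\theta)=G(\theta)Q^{1/2},
\]
with the same standard noise $W$ for all $N$. Next let $n=\lfloor N\lambda_{\min}(Q)/P\rfloor$. The waveform $S_n$ of (U) has $S_nS_n^\herm\preceq nPI\preceq NQ$, so $Z_N$ can simulate its echo. As $N/n$ is bounded for large $N$, this yields a rough estimate $\tilde\theta_N$ for which $N\|\tilde\theta_N-\theta\|^2$ satisfies \eqref{eq:U}.

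\emph{Local search.} Fix $r>0$, and let $\Gamma_N$ be the finite set of points of $N^{-1/2}\mathbb Z^K$ with norm at most $r$. Let $\hat\theta_N$ minimize $\|Z_N-\sqrt N g(t)\|^2$ over the candidates $t\in\tilde\theta_N+\Gamma_N/\sqrt N$, with ties broken in a fixed order.

For the analysis, let $A$ be the real Jacobian of $g$ at $\theta$. By \eqref{eq:J}, $A^\trans A=J(\theta|Q)$, which is almost surely invertible. Put
\[
e=(A^\trans A)^{-1}A^\trans W,\qquad\text{so that}\qquad \E\|e\|^2=d(Q).
\]
Use the coordinate $v$ defined by $t=\theta+(e+v)/\sqrt N$, and let $u_N$ and $v_N$ be the coordinates of $\tilde\theta_N$ and $\hat\theta_N$. The candidates are then $v\in u_N+\Gamma_N$. The vector $W-Ae$ is orthogonal to the range of $A$. Differentiability at $\theta$ therefore gives, almost surely and uniformly in $\|v\|\le2r$,
\begin{equation}
\label{eq:quad}
\|Z_N-\sqrt N g(t)\|^2=\|W-Ae\|^2+\|Av\|^2+o(1).
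\end{equation}

If $\|u_N\|\le r$, all candidates have $\|v\|\le2r$. One of them has $\|v\|\le\sqrt{K/N}$, as is seen by rounding the entries of $-u_N$ towards zero. Since $A$ is injective, \eqref{eq:quad} forces $v_N\mathbf 1\{\|u_N\|\le r\}\to0$ almost surely. This sequence is bounded by $2r$, so it also tends to zero in mean square. If $\|u_N\|>r$, then $\|v_N\|\le\|u_N\|+r\le2\|u_N\|$. Hence
\[
\limsup_N\E\|v_N\|^2\le4\limsup_N\E\big[\|u_N\|^2;\ \|u_N\|>r\big].
\]
The right side tends to zero as $r\to\infty$, because $\|u_N\|^2\le2N\|\tilde\theta_N-\theta\|^2+2\|e\|^2$ and both terms satisfy \eqref{eq:U}. Since $\sqrt N(\hat\theta_N-\theta)=e+v_N$, a large $r$ and the triangle inequality in $L^2$ finish the proof.
\end{proof}

\subsection{Achievability}
We use Shannon's random coding theorem in the following form \cite{telatar,pw}. If $R<\Phi(Q)$ and $\lceil2^{NR}\rceil$ codewords are drawn independently with i.i.d.\ $\mathcal{CN}(0,Q)$ columns, then the error probability of optimal decoding, averaged over messages and codebooks, tends to zero.

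\subsubsection{Codebook constraint}
Assume (U), and fix $Q\in\mathcal Q$ with $d(Q)\le\Delta$. For $0<\delta<1$, let
\[
Q_j=(1-\delta)Q+j\,\frac{\delta P}{3M}\,I,\qquad j=1,2.
\]
Then $0\prec Q_1\prec Q_2$ and $\tr Q_2<P$. Call $X$ \emph{good} if it is admissible and $\hat Q(X)\succeq Q_1$.

\subsubsection{MSE}
We have $d(Q_1)\le\Delta/(1-\delta)$. By Lemma~\ref{lem:upper}, for large $N$, any codebook of good codewords attains $N\xi_N\le\Delta/(1-\delta)+\delta$.

\subsubsection{Rate}
Draw a codebook of rate $\Phi(Q_2)-\delta$ from $\mathcal{CN}(0,Q_2)$. Charge each codeword its decoding error probability, plus one if it is not good. By the law of large numbers, a codeword is good with probability tending to one. So the expected average charge $\alpha_N$ tends to zero.

Take a codebook with average charge at most $\alpha_N$, and keep its cheaper half. Each remaining codeword has charge at most $2\alpha_N$. For large $N$ it is therefore good, and $\varepsilon_N\le2\alpha_N$. The rate drops by at most $1/N$. As $\delta$ is arbitrary and $\Phi$ is continuous, $(\Phi(Q),\Delta)$ is achievable. Thus $C\ge C^\star$ under (U).

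\subsection{Converse}
Let $(R,\Delta)$ be achievable, even with $\varepsilon_N$ and $\xi_N$ defined as averages. Take schemes with $\varepsilon_N\to0$, $\liminf\frac1N\log M_N\ge R$ and $\limsup N\xi_N\le\Delta$. Let $X$ be uniform on the codebook, with columns $x_n$, and put $\bar Q_N=\E\,\hat Q(X)$. Along a subsequence, $\bar Q_N\to Q\in\mathcal Q$.

Fano's inequality, the Gaussian maximum-entropy bound and concavity of $\Phi$ give
\[
(1-\varepsilon_N)\log M_N-1\le I(X;Y)\le\sum_{n=1}^N\Phi\big(\E\,x_nx_n^\herm\big)\le N\Phi(\bar Q_N).
\]
Hence $R\le\Phi(Q)$. For any $\eta,\epsilon>0$ and large $N$, Lemma~\ref{lem:lower} and convexity give
\[
N\xi_N\ge\E\,d_\eta(\hat Q(X))-\epsilon\ge d_\eta(\bar Q_N)-\epsilon.
\]
Letting $N\to\infty$ along the subsequence, and then $\epsilon,\eta\to0$, yields $d(Q)\le\Delta$. Therefore $R\le C^\star(\Delta)$. This proves (a) and (b), for both maximal and average criteria.

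\subsection{Necessity of the condition}
Suppose that $C=C^\star$ and $\Delta_0=\min_{\mathcal Q}d<\infty$. Then $(0,\Delta_0)$ is achievable. Taking the codeword of least MSE from each scheme gives losses $\ell_N$ with $\limsup\E\ell_N\le\Delta_0$.

Fix $\epsilon>0$. As $\eta\downarrow0$, the compact sets $\{Q\in\mathcal Q:d_\eta(Q)\le\Delta_0-\epsilon\}$ decrease to the empty set, so one of them is empty. Lemma~\ref{lem:lower} then gives a $b$ with $\E\min\{\ell_N,b\}\ge\Delta_0-2\epsilon$ for large $N$. Consequently,
\[
\limsup_N\E[\ell_N;\ \ell_N>2b]\le2\limsup_N\E\big[\ell_N-\min\{\ell_N,b\}\big]\le4\epsilon.
\]
This is \eqref{eq:U}, and (c) is proved. \hfill$\square$

\section{Case Studies}
We now test (U) on the examples of \cite[Sec.~V]{ylj}. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{JCAS with DoA Estimation}
\label{sec:doa}
In direction-of-arrival (DoA) estimation with half-wavelength arrays, $\theta\in\Theta=(-\pi/2,\pi/2)$ and $G(\theta)_{jk}=\exp(\mathrm i\pi(j-k)\sin\theta)$. Assume $\max\{M,T\}\ge2$. Then $G$ is smooth and injective on $\Theta$, but it takes the same value at the two endpoints.

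\subsubsection*{Tapered uniform prior}
The raised-cosine tapered density used in \cite{ylj} is even, and lies between two positive multiples of $\cos^2\theta$ on $\Theta$. Since $J(\theta|\frac PM I)$ is a positive multiple of $\cos^2\theta$, we have $d(\frac PM I)<\infty$. So \eqref{eq:formula} predicts that some finite $\Delta$ is achievable. We show that none is.

The $(j,k)$ entry of $G(\theta)-G(-\theta)$ has modulus
\[
2\big|\sin\big(\pi(j-k)(1-|\sin\theta|)\big)\big|\le2\pi|j-k|\cos^2\theta.
\]
Consider the event $\cos\theta\le N^{-1/4}$, whose probability is of order $N^{-3/4}$. On this event, $\|G(\theta)X-G(-\theta)X\|$ is bounded by a constant, uniformly in $N$ and in admissible $X$. Given $|\theta|$, the two signs are equally likely. Any guess of the sign from the echo is therefore wrong with conditional probability at least a constant $p>0$. This applies to the sign of $\hat\theta$, and a wrong sign costs at least $\theta^2\ge1$ when $N$ is large. Hence there is a $c>0$ such that every scheme has
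\[
N\xi_N\ge cN^{1/4}\qquad\text{for large }N.
\]
For this prior, both (U) and the identity $C=C^\star$ fail. The curve computed for it in \cite{ylj} is an upper bound that is not attained.

\subsubsection*{Non-uniform prior}
For $t,\theta\in\Theta$, let $s=|\sin t-\sin\theta|$. Concavity of the cosine on $\Theta$ gives $\cos\frac{t+\theta}2\ge\frac12\cos\theta$, and so
\[
s=2\cos\tfrac{t+\theta}2\,\big|\sin\tfrac{t-\theta}2\big|\ge\tfrac1\pi|t-\theta|\cos\theta.
\]
Also $2-s\ge1-|\sin\theta|\ge\frac12\cos^2\theta$. An entry with $|j-k|=1$ now shows that
\[
\|G(t)-G(\theta)\|\ge2\sin\tfrac{\pi s}2\ge2\min\{s,2-s\}\ge\tfrac1\pi|t-\theta|\cos^2\theta.
\]
Thus \eqref{eq:kappa} holds with $\kappa(\theta)=\pi/\cos^2\theta$, and $C=C^\star$ whenever $\E[1/\cos^4\theta]<\infty$. This covers every Beta prior on $\Theta$ with both shape parameters above 4, including the pair $(5.5,15)$ used in \cite{ylj}.

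\subsection{JCAS with OFDM}
Here $G(\theta)=\operatorname{diag}(F\theta)$, where $F$ is the unitary Fourier matrix and the complex vector $\theta$ is viewed as a real one. This map is an isometry, so \eqref{eq:kappa} holds with $\kappa=1$. Hence $C=C^\star$ for every prior density.

\section{Conclusion}
We derived the capacity-MSE formula of \cite{ylj} from a comparison with a linear Gaussian model, a local least-squares search, and ordinary expurgation. For a prior density and an almost surely differentiable channel map, the formula is always an upper bound. If the ECRB is finite for some admissible covariance, the formula is exact if and only if (U) holds. When (U) fails, the MSE can decay more slowly than $1/N$, as in the tapered DoA example. We have not determined the trade-off in such cases.

\appendix[Proof of Lemma \ref{lem:test}]
For $N\ge M$, send $S_N=a[\,I\ \ 0\,]$ with $a=\sqrt{NP/M}$. The first $M$ columns of the echo are $Z=aG(\theta)+W$, where the law of the noise $W$ does not depend on $N$. Fix a sequence in $\Theta$ whose image is dense in $G(\Theta)$. Let $\hat\theta$ be its first term $t$ for which $\|Z-aG(t)\|$ is within 1 of the infimum over $\Theta$. Almost surely this infimum is at most $\|W\|$, so $a\|G(\hat\theta)-G(\theta)\|\le2\|W\|+1$. By \eqref{eq:kappa},
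\[
N\|\hat\theta-\theta\|^2\le\frac MP\,\kappa(\theta)^2\,(2\|W\|+1)^2.
\]
The right side is integrable and its law does not depend on $N$, which proves (U).

For the last claim, suppose that no constant $\kappa$ works. Then there are pairs $t_k\ne\theta_k$ in $\Theta$ with $\|G(t_k)-G(\theta_k)\|/\|t_k-\theta_k\|\to0$. Along a subsequence, $t_k$, $\theta_k$ and the unit vectors $(t_k-\theta_k)/\|t_k-\theta_k\|$ converge. The first two limits coincide, since $G$ is injective on $\Theta$. By continuous differentiability, the derivative at that point annihilates the third limit, a contradiction. \hfill$\square$

\end{document}
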